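# Sharp Sensitivity of Bayesian OT Flows to the Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** OT Bayesian flow matching aims to learn the map that is optimal for the conditional Wasserstein distance between a Gaussian latent measure and the joint measure of an inverse problem. We determine how strongly this map can depend on the observation. Let the prior be supported in a ball of radius $R$ in $\mathbb R^m$, let the forward operator be arbitrary, and let the noise be Gaussian of level $\sigma$. Shifting the observation by $\delta$ changes the generated sample by at most a constant times $R^2\min\{1,m^{1/4}|\delta|/\sigma\}$ in mean square. We construct a linear inverse problem that attains this bound for all $\delta$. The factor $m^{1/4}$ is caused by optimality, since the posteriors and the velocity field obey dimension-free bounds. For scalar observations we also find the sharp trade-off with the transport cost: an excess cost $\varepsilon\le R$ replaces the factor by $\min\{m^{1/4},(R/\varepsilon)^{1/2}\}$.

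## 1. Introduction

Consider a Bayesian inverse problem
$$Y=f(X)+\Xi,\qquad X\in\mathbb R^m,\quad \Xi\sim\mathcal N(0,\sigma^2I_d).\tag{1}$$
A conditional generative model turns an observation $y$ and a latent variable $Z\sim\gamma:=\mathcal N(0,I_m)$ into a sample of the posterior $\nu_y:=P_{X|Y=y}$. Chemseddine, Hagemann, Steidl and Wald (2025) single out one such model by means of the conditional Wasserstein distance $W_{2,Y}$. The optimal plan between $P_Y\otimes\gamma$ and $P_{Y,X}$ is given by the Brenier maps $T(y,\cdot)$ from $\gamma$ to $\nu_y$. Their OT Bayesian flow matching learns the velocity of the straight path from $Z$ to $T(Y,Z)$.

One network has to serve all observations, so the dependence of $T$ on $y$ matters. To construct the flow for continuous observations, Chemseddine et al. (2025, Proposition 9) show that $T$ is continuous. They assume that all measures involved have $C^2$ densities, bounded above and below, on bounded uniformly convex domains. This gives no rate, and it excludes Gaussian latent measures and priors on low-dimensional or disconnected sets.

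We show exactly how much regularity remains without such assumptions. For every $p\in[1,\infty)$,
$$\sup\ \mathbb E\,|T(Y+\delta,Z)-T(Y,Z)|^p\ \asymp\ R^p\min\Big\{1,\ m^{1/4}\frac{|\delta|}{\sigma}\Big\}.\tag{2}$$
The supremum runs over all priors in a ball of radius $R$ and all Borel forward operators, and the constants depend only on $p$. Thus the optimal map is Lipschitz in $y$ in $L^1$ and $\frac12$-Hölder in $L^2$, but it has no dimension-free modulus of continuity. A shift by $\sigma m^{-1/4}$, which is statistically undetectable as $m\to\infty$, can replace the sample by a distant one with constant probability.

**Contributions**

- We prove that Brenier maps from $\gamma$ are Lipschitz from the Hellinger distance to $L^1(\gamma)$, with an explicit constant.
- We deduce the upper bound in (2), a version for all priors with finite second moment, and a dimension-free bound for the velocity field.
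- We construct a linear inverse problem that gives the lower bound in (2). It also applies to all nearly optimal samplers.
- We construct exact posterior samplers that match this lower bound for scalar observations.

**Related work**

The continuity result of Chemseddine et al. (2025) relies on the linearization of the Monge–Ampère equation by González-Sanz and Sheng (2024). Curvature bounds for the cost of coherence across conditions are studied by Wang et al. (2026).

For irregular targets, the closest results are stability estimates for Brenier maps, see Mérigot et al. (2020). For sources on bounded convex sets, the $L^2$ distance of two maps is bounded by multiples of $W_1^{1/6}$ (Delalande and Mérigot, 2023) and $W_1^{1/4}$ (Mérigot, 2026). For uniform sources, the sharp power of $W_2$ is $1/3$ (OpenAI, 2026). Log-concave sources are treated by Letrouit and Mérigot (2024) and Ruan (2026). For bounded $f$, posteriors are Lipschitz in $W_1$ but in general only $\frac12$-Hölder in $W_2$, so these powers give at most the exponent $1/4$ in $y$. Combining the variance and interpolation inequalities of Delalande and Mérigot (2023) gives $1/3$.

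For targets with $N$ fixed atoms, Bansil and Kitagawa (2022) prove Lipschitz stability of the Laguerre cells in total variation, with a constant linear in $N$. We obtain the exponent $1/2$ in $y$ for all bounded priors, together with the order of the constant. For $N$ atoms, our Lipschitz constant in the Hellinger distance grows like $(\log N)^{1/4}$.

Several of our tools come from elsewhere. Estimate (10) is a variance inequality of the type in Delalande and Mérigot (2023), and the use of entropic regularization for such inequalities follows Delalande (2022) and Chizat et al. (2024). Those proofs use the Brascamp–Lieb or Prékopa–Leindler inequality. We use the $L^2$ duality method with Bochner's formula, as in Cordero-Erausquin et al. (2004), which gives a dimension-free constant. Our example uses the superconcentration of Gaussian maxima, whose link to chaos is described by Chatterjee (2014). A fourth root of the dimension also occurs in randomized smoothing (Duchi et al., 2012). Section 6 uses the correlated sampling of Kleinberg and Tardos (2002), in the form given by Angel and Spinka (2019).

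**Outline of the paper**

Section 2 fixes the notation. Section 3 treats Brenier maps under reweighting of the target, and Section 4 applies the results to inverse problems. Section 5 contains the lower bound and Section 6 the matching samplers. The proofs are in Appendices A–D.

## 2. Preliminaries

The letters $c,C$ denote positive universal constants, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. Matrices carry the Hilbert–Schmidt norm. The *Gaussian width* of a compact set $K\subset\mathbb R^m$ is $w(K):=\mathbb E\max_{x\in K}\langle Z,x\rangle$. If $K$ lies in a ball of radius $R$, then $w(K)\le R\sqrt m$. If it also has $N$ points, then $w(K)\le R\sqrt{2\log N}$.

The Hellinger distance is defined by $d_H^2(\mu,\nu):=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$. We have $d_H^2\le\mathrm{KL}$ and $2\,\mathrm{TV}^2\le\mathrm{KL}$.

For $\nu\in\mathcal P_2(\mathbb R^m)$, let $T_\nu=\nabla\varphi_\nu$ be the Brenier map from $\gamma$ to $\nu$, where $\varphi_\nu:\mathbb R^m\to\mathbb R$ is convex and $\varphi_\nu(0)=0$. It maximizes the expected inner product among all couplings of $\gamma$ and $\nu$. If $W_2(\nu_n,\nu)\to0$, then
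$$T_{\nu_n}\to T_\nu\ \text{ in }L^2(\gamma),\qquad \varphi_{\nu_n}\to\varphi_\nu\ \text{ locally uniformly}.\tag{3}$$
Indeed, the maps converge in probability (Villani, 2009, Corollary 5.23) and their $L^2$ norms converge. The second claim follows from the Gaussian Poincaré inequality and convexity.

In (1), $X$ has a finite second moment, $f$ is Borel, and $X,\Xi,Z$ are independent. For every $y$ we use the version
$$\mathrm d\nu_y(x)\propto e^{-|y-f(x)|^2/(2\sigma^2)}\,\mathrm dP_X(x),$$
which is $W_2$-continuous in $y$. By (3), $\varphi_{\nu_y}(z)$ is jointly continuous. Hence $T(y,z):=T_{\nu_y}(z)$, defined by one-sided partial derivatives, is Borel. By Chemseddine et al. (2025, Proposition 1),
$$W_{2,Y}^2(P_Y\otimes\gamma,P_{Y,X})=\mathbb E\,W_2^2(\gamma,\nu_Y)=\mathbb E|T(Y,Z)-Z|^2 .$$
If $Y$ has no second moment, we take this as the definition.

Let $t\in(0,1)$. By Minty's parametrization, every $x\in\mathbb R^m$ can be written uniquely as $x=(1-t)z+t\hat x$ with $\hat x\in\partial\varphi_{\nu_y}(z)$. We set $v_t(y,x):=\hat x-z$, which is continuous by (3). Then $X_t:=(1-t)Z+tT(Y,Z)$ solves $\frac{\mathrm d}{\mathrm dt}X_t=v_t(Y,X_t)$. Thus $v_t$ is an everywhere defined version of the velocity field in OT Bayesian flow matching.

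Finally, the laws of $(Y,X)$ and $(Y-\delta,X)$ have KL divergence $|\delta|^2/(2\sigma^2)$. The chain rule gives
$$\mathbb E\,\mathrm{KL}(\nu_Y,\nu_{Y+\delta})\le\frac{|\delta|^2}{2\sigma^2}.\tag{4}$$

## 3. Brenier Maps under Reweighting

Changing the observation reweights the posterior, so we compare targets by divergences. We measure how far the potential for $\nu$ is from being optimal for $\mu$ by
$$B(\mu|\nu):=\int\big(\varphi_\nu(z)+\varphi_\nu^*(T_\mu(z))-\langle z,T_\mu(z)\rangle\big)\,\mathrm d\gamma(z).$$
Here $\varphi^*_\nu$ is the convex conjugate, so the integrand is nonnegative.

**Theorem 1.** *Let $K\subset\mathbb R^m$ be a compact subset of a ball of radius $R$, and let $\mu,\nu\in\mathcal P(K)$. Then:*

*i)* $\ \|T_\mu-T_\nu\|_1\le\pi\sqrt{R\,w(K)}\;d_H(\mu,\nu)$.

*ii)* $\ B(\mu|\nu)\le2R\,\mathrm{KL}(\mu,\nu)$.

*iii) If $\nu=\int\mu_u\,\mathrm d\varrho(u)$ is a mixture of measures $\mu_u\in\mathcal P(K)$, then*
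$$\int W_2^2(\gamma,\mu_u)\,\mathrm d\varrho(u)-W_2^2(\gamma,\nu)\le4R\int\mathrm{KL}(\mu_u,\nu)\,\mathrm d\varrho(u).$$

Applied to the mixture $P_X=\int\nu_y\,\mathrm dP_Y(y)$, part iii) bounds the cost of conditioning by the mutual information:
$$W_{2,Y}^2(P_Y\otimes\gamma,P_{Y,X})\le W_2^2(\gamma,P_X)+4R\,I(X;Y).$$

## 4. Regularity in the Observation

We start with bounded priors.

**Theorem 2.** *Let $P_X$ be supported in a compact subset $K$ of a ball of radius $R$. For all $\delta\in\mathbb R^d$,*
$$\mathbb E|T(Y+\delta,Z)-T(Y,Z)|\le\frac{\pi}{\sqrt2}\sqrt{R\,w(K)}\,\frac{|\delta|}{\sigma}.$$
*Consequently, for $p\in[1,\infty)$,*
$$\mathbb E|T(Y+\delta,Z)-T(Y,Z)|^p\le(2R)^p\min\{1,\,2m^{1/4}|\delta|/\sigma\}.$$
*If $f(K)$ lies in a ball of radius $R_f$, then for every pair of observations*
$$\|T(y,\cdot)-T(y',\cdot)\|_1\le\frac{\pi}{\sqrt2}\sqrt{R\,w(K)}\,\frac{R_f|y-y'|}{\sigma^2}.$$

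For $p=1$, boundedness is not needed, and the radius can be replaced by the posterior standard deviation.

**Theorem 3.** *Let $P_X\in\mathcal P_2(\mathbb R^m)$ and $r^2:=\mathbb E|X-\mathbb E[X|Y]|^2$. For $|\delta|\le\sigma$,*
$$\mathbb E|T(Y+\delta,Z)-T(Y,Z)|\le C\,r\,m^{1/4}\,\frac{|\delta|}{\sigma}.$$

The velocity field is more regular than its flow. It satisfies a Lipschitz bound in $L^2$ with no dimensional factor.

**Proposition 4.** *Let $P_X$ be supported in a ball of radius $R$. For $t\in(0,1)$ and $\delta\in\mathbb R^d$,*
$$\mathbb E|v_t(Y+\delta,X_t)-v_t(Y,X_t)|^2\le\frac{R}{t(1-t)}\,\frac{|\delta|^2}{\sigma^2}.$$

## 5. A Matching Lower Bound

We state the lower bound for a larger class than the optimal map. A *sampler* is a measurable map $G(y,z,\omega)$ such that $G_y:=G(y,Z,\omega)$ has law $\nu_y$ for every $y$. Here $\omega$ is a random seed independent of $(Y,Z)$. A sampler induces an admissible plan for $W_{2,Y}$, and its *excess cost* is
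$$e(G):=\mathbb E|G_Y-Z|^2-W_{2,Y}^2(P_Y\otimes\gamma,P_{Y,X})=2\,\mathbb E\langle Z,T(Y,Z)-G_Y\rangle .$$
In particular, $T$ is a sampler with $e(T)=0$. With the convention $1/0=\infty$, set
$$\Lambda_d(\varepsilon):=\min\big\{m^{1/4},\,(Rd/\varepsilon)^{1/2}\big\}.$$

**Theorem 5.** *For all $m\ge1$ and $R,\sigma>0$, there are a finitely supported prior in a ball of radius $R$ and a linear map $f:\mathbb R^m\to\mathbb R$ with the following property. For every $\varepsilon\in[0,R]$, every sampler with $e(G)\le\varepsilon$ and every $\delta\in\mathbb R$,*
$$\mathbb P\Big(|G_{Y+\delta}-G_Y|\ge\frac R6\Big)\ge c\,\min\Big\{1,\ \Lambda_1(\varepsilon)\frac{|\delta|}{\sigma}\Big\}.$$

The prior consists of $n\approx m^{1/4}$ layers, stacked along the observed coordinate at spacing of order $R/n$. In the unobserved coordinates each layer is a random code. Different layers are far apart, yet their support functions at a Gaussian vector differ only by $O(R/n^2)$. Optimality therefore forces the layer to follow the monotone rearrangement of the observed coordinate, up to $O(1)$ layers. As the observation moves by $\sigma$, the sample jumps on the order of $n$ times.

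Taking $G=T$ shows that the orders in Theorem 1 i), Theorem 2 and Theorem 3 cannot be improved. The prior has at most $e^{Cm}$ atoms, so the order $(\log N)^{1/4}$ for priors with $N$ atoms is sharp as well.

**Remark 6.** The posteriors themselves do not show this effect. By (4) and Pinsker's inequality,
$$\mathbb E\,W_p^p(\nu_Y,\nu_{Y+\delta})\le(2R)^p\,\frac{|\delta|}{2\sigma}.$$
Qualitative smoothness of the prior does not remove the effect. Fix $\delta$ and approximate the prior of Theorem 5 weakly by smooth positive densities on the ball. The posteriors converge for every $y$, and $P_Y$ converges in total variation. By (3), the expectation in (2) converges too.

## 6. Trading Transport Cost for Stability

The dependence on $\varepsilon$ in Theorem 5 is attained by a two-stage sampler. Given $y$, we first draw a slightly less noisy observation from its conditional law. The draws are coupled so that nearby values of $y$ usually give the same result. We then apply the optimal map of the less noisy problem. Theorem 1 iii) controls the additional cost.

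**Theorem 7.** *Let $P_X$ be supported in a ball of radius $R$ and let $\varepsilon\in(0,R]$. There is a sampler with $e(G)\le\varepsilon$ such that, for all $\delta\in\mathbb R^d$,*
$$\mathbb P(G_{Y+\delta}\ne G_Y)\le2\sqrt{\frac{Rd}{\varepsilon}}\ \frac{|\delta|}{\sigma}.$$

**Corollary 8.** *Let $p\in[1,\infty)$, $\varepsilon\in[0,R]$ and $\delta\in\mathbb R^d$. Then*
$$c\Big(\frac R6\Big)^p\min\Big\{1,\Lambda_1(\varepsilon)\frac{|\delta|}\sigma\Big\}\le\sup_{P_X,f}\ \inf_{e(G)\le\varepsilon}\mathbb E|G_{Y+\delta}-G_Y|^p\le(2R)^p\min\Big\{1,2\Lambda_d(\varepsilon)\frac{|\delta|}\sigma\Big\},$$
*where the supremum is taken as in (2). The case $\varepsilon=0$ is (2).*

## 7. Conclusions

The optimal map behind OT Bayesian flow matching has quantitative regularity in the observation for every prior with finite second moment and every forward operator. Its worst-case sensitivity exceeds that of the posteriors by a factor of exact order $m^{1/4}$. Allowing an excess transport cost of order $R$ removes this factor.

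For the optimal map, our bounds are sharp in all parameters. For a positive excess cost they are sharp for fixed $d$ and differ by at most a factor of order $\sqrt d$. We have not determined the dependence on $d$ in that case.

## Appendix A. Proofs of Section 3

Let $\mathcal Lg:=\langle z,\nabla g\rangle-\Delta g$, so that $\int F\,\mathcal Lg\,\mathrm d\gamma=\int\langle\nabla F,\nabla g\rangle\,\mathrm d\gamma$. By the Hermite expansion, $\mathcal L$ maps the polynomials onto the polynomials of mean zero. For every polynomial $g$,
$$\|\nabla g\|_2^2+\|\nabla^2g\|_2^2=\|\mathcal Lg\|_2^2,\qquad\|\nabla g\|_4+\|\nabla^2g\|_4\le C\|\mathcal Lg\|_4.\tag{5}$$
The first relation is Bochner's formula. The second follows from Meyer's inequalities and multiplier theorem (Nualart, 2006, Theorems 1.5.1 and 1.4.2), and its constant does not depend on $m$. It is needed only for Theorem 3.

**Lemma 9.** *Let $S:\mathbb R^m\to\mathbb R^m$ be $C^1$ and bounded with bounded derivative. For every $x_0\in\mathbb R^m$ and every polynomial $g$,*
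$$\int\langle\nabla g,\nabla S\,\nabla g\rangle\,\mathrm d\gamma\le\min\big\{2\|S-x_0\|_\infty\|\mathcal Lg\|_2^2,\ C\|S-x_0\|_2\|\mathcal Lg\|_4^2\big\}.$$

*Proof.* Integration by parts with $F=\langle S-x_0,\nabla g\rangle$ gives
$$\int\langle\nabla g,\nabla S\,\nabla g\rangle\,\mathrm d\gamma=\int\big\langle S-x_0,\ (\mathcal Lg)\nabla g-\nabla^2g\,\nabla g\big\rangle\,\mathrm d\gamma .$$
Apply Hölder's inequality with exponents $(\infty,2,2)$ or $(2,4,4)$, and then (5). $\blacksquare$

**Lemma 10.** *Let $K=\{x_1,\dots,x_N\}$ consist of distinct points in a ball of radius $R$. Let $q(s)$, $s\in[0,1]$, be a smooth curve of strictly positive probability vectors and $\mu_s:=\sum_iq_i(s)\delta_{x_i}$. Let $r_s^2$ be the trace of the covariance of $\mu_s$, and set*
$$h_i:=\dot q_i/q_i,\qquad I_k(s):=\Big(\sum_iq_i|h_i|^k\Big)^{1/k}.$$
*Then:*

*a)* $\ \|T_{\mu_1}-T_{\mu_0}\|_1\le\sqrt{2R\,w(K)}\int_0^1I_2(s)\,\mathrm ds$.

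*b)* $\ \|T_{\mu_1}-T_{\mu_0}\|_1\le Cm^{1/4}\int_0^1r_sI_4(s)\,\mathrm ds$.

*c)* $\ B(\mu_1|\mu_0)\le2R\,\mathrm{KL}(\mu_1,\mu_0)$.

*Proof.* *Step 1: Regularization.* For $\lambda\in(0,1]$ and $\theta\in\mathbb R^N$, define
$$\Psi(\theta):=\lambda\int\log\sum_ie^{(\langle z,x_i\rangle+\theta_i)/\lambda}\,\mathrm d\gamma(z),\qquad p_i(z):=\frac{e^{(\langle z,x_i\rangle+\theta_i)/\lambda}}{\sum_je^{(\langle z,x_j\rangle+\theta_j)/\lambda}},$$
and $S(z):=\sum_ip_i(z)x_i$. We write $\bar u(z)$, $\mathrm{Var}_z$ and $\mathrm{Cov}_z$ for the mean, variance and covariance under the weights $p_i(z)$. The function $\Psi$ is smooth, with
$$\partial_i\Psi=\int p_i\,\mathrm d\gamma,\qquad\langle u,\nabla^2\Psi\,u\rangle=\frac1\lambda\int\mathrm{Var}_z(u)\,\mathrm d\gamma .$$
The Hessian is positive definite on the hyperplane $\sum_i\theta_i=0$.

We have $\Psi(\theta)\ge\max_i\theta_i$ and $\Psi(0)\le w(K)+\log N$. Hence $\langle q(s),\theta\rangle-\Psi(\theta)$ has a unique maximizer $\theta(s)$ on this hyperplane, and
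$$\max_i\theta_i(s)-\min_i\theta_i(s)\le\frac{w(K)+\log N}{\min_iq_i(s)}.\tag{6}$$
The objective is invariant under adding constants to $\theta$, so the maximizer satisfies $\int p_i\,\mathrm d\gamma=q_i(s)$. It is smooth in $s$ by the implicit function theorem.

*Step 2: Linearization.* Fix $s$. Let $u$ be $\dot\theta(s)$ minus the constant that makes $\int\bar u\,\mathrm d\gamma=0$. Differentiation in $s$ and in $z$ gives
$$\dot S=\nabla\bar u=\frac{\mathrm{Cov}_z(x,u)}{\lambda},\qquad\nabla S=\frac{\mathrm{Cov}_z(x,x)}{\lambda},\qquad\mathcal E:=\frac1\lambda\int\mathrm{Var}_z(u)\,\mathrm d\gamma=\langle\dot q,u\rangle .$$
By the Cauchy–Schwarz inequality, for every $b\in\mathbb R^m$,
$$\langle\dot S,b\rangle^2=\langle\nabla\bar u,b\rangle^2\le\frac{\mathrm{Var}_z(u)}\lambda\,\langle b,\nabla S\,b\rangle.\tag{7}$$
We sum over an orthonormal basis, take square roots and integrate. This yields
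$$\|\dot S\|_1^2\le\mathcal E\int\operatorname{div}S\,\mathrm d\gamma=\mathcal E\int\langle z,S\rangle\,\mathrm d\gamma\le\mathcal E\,\min\{w(K),\sqrt m\,r_s\}.\tag{8}$$
The last step uses that $S$ takes values in the convex hull of $K$, and that $\|S-\int x\,\mathrm d\mu_s\|_2\le r_s$ by Jensen's inequality.

*Step 3: Bounding $\mathcal E$.* For a polynomial $g$, (7) with $b=\nabla g(z)$ gives
$$\int\bar u\,\mathcal Lg\,\mathrm d\gamma=\int\langle\nabla\bar u,\nabla g\rangle\,\mathrm d\gamma\le\sqrt{\mathcal E}\,\Big(\int\langle\nabla g,\nabla S\,\nabla g\rangle\,\mathrm d\gamma\Big)^{1/2}.\tag{9}$$
Polynomials are dense in $L^2(\gamma)$ and $L^4(\gamma)$. Centering does not increase the $L^2$ norm and at most doubles the $L^4$ norm. Since $\bar u$ has mean zero, Lemma 9 and duality turn (9) into
$$\|\bar u\|_2^2\le2R\,\mathcal E,\qquad\|\bar u\|_{4/3}^2\le Cr_s\,\mathcal E.\tag{10}$$
On the other hand,
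$$\mathcal E=\sum_iq_ih_iu_i=\int\sum_ip_ih_i(u_i-\bar u)\,\mathrm d\gamma+\int\bar h\,\bar u\,\mathrm d\gamma .$$
The first term is at most $I_2\sqrt{\lambda\mathcal E}$. For the second we use Hölder's inequality, (10) and $\|\bar h\|_k\le I_k$. Since $I_2\le I_4$, we obtain
$$\sqrt{\mathcal E}\le(\sqrt{2R}+\sqrt\lambda)\,I_2,\qquad\sqrt{\mathcal E}\le(C\sqrt{r_s}+\sqrt\lambda)\,I_4.\tag{11}$$

*Step 4: The limit $\lambda\to0$.* By (6), along a subsequence $\theta(j)\to\theta^j$ for $j=0,1$. Set $\varphi_j(z):=\max_i(\langle z,x_i\rangle+\theta_i^j)$. The maximizing index is unique for a.e. $z$. At $s=j$, the weights $p_i$ therefore converge a.e. to the indicators of $\{\nabla\varphi_j=x_i\}$, and these sets have measure $q_i(j)$. Thus $\nabla\varphi_j=T_{\mu_j}$, and $S\to T_{\mu_j}$ in $L^1(\gamma)$. Inserting (11) into (8) and integrating $\|\dot S\|_1$ over $s$ proves a) and b).

Part c) involves only the endpoints, so we may take $q(s)$ affine. The function $F(s):=\langle q(s),\theta(s)\rangle-\Psi(\theta(s))$ satisfies $F'=\langle\dot q,\theta\rangle$ and $F''=\mathcal E$. The second derivative of $\mathrm{KL}(\mu_s,\mu_0)$ is $I_2^2$. Taylor's formula and (11) give
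$$\Psi(\theta(0))-\Psi(\theta(1))+\langle q(1),\theta(1)-\theta(0)\rangle=\int_0^1(1-s)\,\mathcal E\,\mathrm ds\le(\sqrt{2R}+\sqrt\lambda)^2\,\mathrm{KL}(\mu_1,\mu_0).$$
Every index attains the maximum in $\varphi_j$ somewhere, so $\varphi_j^*(x_i)=-\theta^j_i$. The left-hand side thus converges to
$$\int\varphi_0\,\mathrm d\gamma+\int\varphi_0^*\,\mathrm d\mu_1-\int\varphi_1\,\mathrm d\gamma-\int\varphi_1^*\,\mathrm d\mu_1=B(\mu_1|\mu_0).\qquad\blacksquare$$

*Proof of Theorem 1.* First let $K$ be finite and let all weights be positive. Then ii) is Lemma 10 c). For i), let $\sqrt{q(s)}$ run along the great circle arc between the square roots of the two weight vectors. Its length $\vartheta\le\pi/2$ satisfies $d_H=2\sin(\vartheta/2)$. Hence $\int_0^1I_2\,\mathrm ds=2\vartheta\le\pi d_H/\sqrt2$, and Lemma 10 a) gives i).

In general, choose Borel maps $Q_n:K\to K$ with finite range $K_n$ and $|Q_n(x)-x|\le1/n$. Set
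$$\mu^n:=(1-\tfrac1n)(Q_n)_\sharp\mu+\tfrac1n\mathrm{Unif}(K_n),$$
and define $\nu^n$ likewise. This applies the same Markov kernel to both measures, so it increases neither $d_H$ nor KL. Part i) now follows from (3).

For ii), pass to a subsequence with $T_{\mu^n}\to T_\mu$ a.e. Pointwise convergence of the potentials implies $\liminf_n\varphi_{\nu^n}^*(T_{\mu^n}(z))\ge\varphi_\nu^*(T_\mu(z))$ a.e. Fatou's lemma gives $B(\mu|\nu)\le\liminf_nB(\mu^n|\nu^n)$.

For iii), note that $\varphi_\nu^*\ge0$ and $\int\varphi_\nu\,\mathrm d\gamma+\int\varphi_\nu^*\,\mathrm d\nu=\mathbb E\langle Z,T_\nu(Z)\rangle$. Hence
$$\int B(\mu_u|\nu)\,\mathrm d\varrho(u)=\mathbb E\langle Z,T_\nu(Z)\rangle-\int\mathbb E\langle Z,T_{\mu_u}(Z)\rangle\,\mathrm d\varrho(u).$$
This is half of the left-hand side in iii), because the second moments cancel there. Now apply ii). $\blacksquare$

## Appendix B. Proofs of Section 4

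*Proof of Theorem 2.* The first claim follows from Theorem 1 i), $d_H^2\le\mathrm{KL}$, Jensen's inequality and (4). The second follows from the first, since $w(K)\le R\sqrt m$ and two values of $T$ differ by at most $2R$.

For the third, note that $(\nu_y)_y$ is an exponential family. Its log-partition function has Hessian $\sigma^{-4}\mathrm{Cov}_{\nu_y}(f)\preceq\sigma^{-4}R_f^2I_d$. Hence $\mathrm{KL}(\nu_y,\nu_{y'})\le R_f^2|y-y'|^2/(2\sigma^4)$, and Theorem 1 i) applies. $\blacksquare$

*Proof of Theorem 3.* Let $r(y)^2$ be the trace of the covariance of $\nu_y$, and set
$$\ell_y(x):=\langle f(x)-y,\delta\rangle/\sigma^2,\qquad b(y):=\|\ell_y\|_{L^4(\nu_y)} .$$
Choose Borel maps $Q_n$ with finite range and $Q_n\to\mathrm{Id}$ in $L^2(P_X)$. Fix $y$ and apply Lemma 10 b) to $\mu_s=(Q_n)_\sharp\nu_{y+s\delta}$, omitting atoms of prior mass zero.

The weights are positive and smooth in $s$, because the Gaussian density is positive and has bounded derivatives. Under $\nu_{y+s\delta}$, the number $h_i$ is the conditional expectation of the centered function $\ell_{y+s\delta}$ given $Q_n=x_i$. Thus $I_4(s)\le2b(y+s\delta)$.

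The densities $\mathrm d\nu_{y+s\delta}/\mathrm dP_X$ are bounded uniformly in $s\in[0,1]$. Hence $\mu_s\to\nu_{y+s\delta}$ in $W_2$ uniformly in $s$ as $n\to\infty$. By (3),
$$\|T(y+\delta,\cdot)-T(y,\cdot)\|_1\le Cm^{1/4}\int_0^1r(y+s\delta)\,b(y+s\delta)\,\mathrm ds .$$

Let $M_s:=\exp\big(s\langle\Xi,\delta\rangle/\sigma^2-s^2|\delta|^2/(2\sigma^2)\big)$. A Gaussian change of measure gives
$$\mathbb E[r(Y+s\delta)\,b(Y+s\delta)]=\mathbb E[r(Y)\,b(Y)\,M_s].$$
We have $\mathbb E\,r(Y)^2=r^2$, $\mathbb E\,b(Y)^4=3|\delta|^4/\sigma^4$ and $\mathbb EM_s^4\le e^6$. Hölder's inequality completes the proof. $\blacksquare$

*Proof of Proposition 4.* We use the sharpened Fenchel–Young inequality of Carlier (2023), whose proof we recall. Fix $y$, and let $\varphi:=\varphi_{\nu_{y+\delta}}$ and $\hat x:=T(y,z)$. Write
$$x:=(1-t)z+t\hat x=(1-t)z'+t\hat x',\qquad\hat x'\in\partial\varphi(z').$$
For a.e. $z$, the difference $V:=v_t(y,x)-v_t(y+\delta,x)$ satisfies $\hat x-\hat x'=(1-t)V$ and $z-z'=-tV$. The subgradient inequalities for $\varphi$ at $z'$ and for $\varphi^*$ at $\hat x'$ give
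$$\varphi(z)+\varphi^*(\hat x)-\langle z,\hat x\rangle\ge-\langle z-z',\hat x-\hat x'\rangle=t(1-t)|V|^2 .$$
The integral of the left-hand side against $\gamma$ is $B(\nu_y|\nu_{y+\delta})$. Apply Theorem 1 ii) and (4). $\blacksquare$

## Appendix C. Proofs of Section 5

Write $Z=(Z_1,Z')\in\mathbb R\times\mathbb R^{m-1}$. We use the classical fact that the maximum of $N\ge2$ independent standard Gaussian variables has variance at most $C/\log N$, see Chatterjee (2014).

**Lemma 11.** *For every $m\ge1$ there are an integer $n\ge\max\{2,cm^{1/4}\}$ and nonempty finite sets $A_1,\dots,A_n\subset\mathbb R^{m-1}$ such that:*

*a) The layers $\{k/n\}\times A_k$ lie in the centered ball of radius $3$ and have mutual distances at least $1/2$.*

*b) The functions $\xi_k(z'):=\max_{a\in A_k}\langle a,z'\rangle$ satisfy*
$$\frac1n\sum_{k\ne l}\frac{\mathbb E(\xi_k(Z')-\xi_l(Z'))^2}{(k-l)^2}\le\frac C{n^4}.$$

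*Proof.* For $m$ below any fixed constant, take $n=2$ and $A_1=A_2=\{0\}$. Otherwise set $m':=m-1$, $n:=\lfloor m'^{1/4}\rfloor$ and $N:=\lceil e^{m'/10}\rceil$. Let each $A_k$ consist of $N$ samples of $\mathcal N(0,I_{m'}/m')$, all drawn independently.

The Chernoff bound for $\chi^2_{m'}/m'$ is $(se^{1-s})^{m'/2}$, for the upper tail if $s>1$ and for the lower tail if $s<1$. It is below $e^{-m'/2}$ for $s=4$ and for $s=1/8$. So, except with probability $(nN)^2e^{-m'/2}=o(1)$, all samples have norm at most $2$ and mutual distances at least $1/2$. This gives a).

For fixed $z'$, the variables $\xi_k(z')$ are independent and identically distributed. Each is $|z'|/\sqrt{m'}$ times a maximum of $N$ standard Gaussians. Averaged over the sets, $\mathbb E(\xi_k-\xi_l)^2$ is therefore at most $C/\log N\le C/n^4$. Since $\sum_{l\ne k}(k-l)^{-2}\le4$, Markov's inequality shows that b) holds with probability at least $1/2$. Hence some realization satisfies both a) and b). $\blacksquare$

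*Proof of Theorem 5.* It suffices to treat $R=3$ and $\sigma=1$ with $f(x)=x_1$. In general we multiply $X$ by $R/3$ and take $f(x)=3\sigma x_1/R$. This multiplies samples and excess costs by $R/3$, and observations by $\sigma$.

Take the sets from Lemma 11. Let $\zeta_k$ be the law of $\nabla\xi_k(Z')$, which is the a.s. unique maximizer of $\langle a,Z'\rangle$ over $A_k$. Define
$$P_X:=\frac1n\sum_{k=1}^n\delta_{k/n}\otimes\zeta_k .$$
The posteriors are
$$\nu_y=\sum_{k=1}^nq_k(y)\,\delta_{k/n}\otimes\zeta_k,\qquad q_k(y)\propto e^{-(y-k/n)^2/2}.$$
With $\eta:=e^{-3}$, we have
$$\frac\eta n\le q_k(y)\le\frac1{\eta n}\qquad\text{for }|y|\le2.\tag{12}$$
On $[-2,2]$ the density of $P_Y$ is bounded below by a universal constant.

Let $G$ be a sampler with $e(G)\le\varepsilon\le3$, and let $J_y$ be the index of the layer containing $G_y$. By Lemma 11 a), it suffices to bound $\mathbb P(J_{Y+\delta}\ne J_Y)$ from below. The function $e(y):=\mathbb E\langle Z,T(y,Z)-G_y\rangle$ is nonnegative and has $P_Y$-mean $e(G)/2$. Therefore
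$$\int_{-2}^2e(y)\,\mathrm dy\le C\varepsilon.\tag{13}$$

*Step 1: The layer follows the monotone rearrangement.* Fix $|y|\le2$. Let $\Phi$ be the standard Gaussian distribution function, and set
$$F_k(y):=\sum_{l\le k}q_l(y),\qquad b_k:=\Phi^{-1}(F_k(y)),\qquad k=0,\dots,n.$$
Let $\kappa=\kappa_y$ be the index with $b_{\kappa-1}<Z_1\le b_\kappa$. It has the same law $q(y)$ as $J=J_y$, and it is independent of $Z'$.

It follows that $(\kappa/n,\nabla\xi_\kappa(Z'))$ has law $\nu_y$. By optimality of $T$,
$$\mathbb E\Big[\frac{\kappa Z_1}n+\xi_\kappa\Big]\le\mathbb E\langle Z,T(y,Z)\rangle=\mathbb E\langle Z,G_y\rangle+e(y)\le\mathbb E\Big[\frac{JZ_1}n+\xi_J\Big]+e(y).$$
Set $s_k:=(kZ_1-b_1-\dots-b_{k-1})/n$. Since $J$ and $\kappa$ have the same law, this inequality reads
$$\mathbb E[s_\kappa-s_J]\le\mathbb E[\xi_J-\xi_\kappa]+e(y).\tag{14}$$

We bound both sides. By (12) and $\Phi'\le1$, consecutive thresholds $b_k$ are at least $\eta/n$ apart. Summing the increments $s_{k+1}-s_k=(Z_1-b_k)/n$ between $\kappa$ and $J$ gives
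$$s_\kappa-s_J\ge\frac\eta{2n^2}\,|J-\kappa|\,(|J-\kappa|-1).$$
Moreover,
$$|\xi_J-\xi_\kappa|\le|J-\kappa|\,\Big(\sum_{k\ne\kappa}\frac{(\xi_k-\xi_\kappa)^2}{(k-\kappa)^2}\Big)^{1/2}.$$
The sum has expectation at most $C/n^4$, by the independence of $\kappa$ and $Z'$, (12) and Lemma 11 b).

Let $D^2:=\mathbb E(J-\kappa)^2$. By the Cauchy–Schwarz inequality, (14) gives $\frac\eta2(D^2-D)\le CD+n^2e(y)$. Hence
$$\mathbb E(J_y-\kappa_y)^2\le C\,(1+n^2e(y)).\tag{15}$$

*Step 2: The rearrangement moves with the observation.* Let $M(y):=\mathbb EJ_y/n$. Its derivative is the variance of $k/n$ under $q(y)$, so $M$ is increasing. By (12),
$$M'(y)\ge\eta\,\frac{n^2-1}{12n^2}\ge\frac\eta{16}\qquad\text{for }|y|\le2.\tag{16}$$
The derivative $F_k'$ is a covariance of two variables with values in $[0,1]$, so $|F_k'|\le1$. If $y,y'\in[-2,2]$ and $\kappa_{y'}>\kappa_y$, then
$$F_{\kappa_y}(y)\ge\Phi(Z_1)>F_{\kappa_{y'}-1}(y')\ge F_{\kappa_{y'}-1}(y)-|y-y'|.$$
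With (12) and symmetry, this shows $|\kappa_{y'}-\kappa_y|\le1+n|y-y'|/\eta$.

Set $\ell:=\min\{\frac12,\max\{\frac1n,\sqrt\varepsilon\}\}$, so that $n^{-2}+\varepsilon\le C\ell^2$. Let $\ell\le|\Delta|\le1$. The bound on $\kappa$, together with (13) and (15), gives
$$\int_{-1}^1\mathbb E(J_{y+\Delta}-J_y)^2\,\mathrm dy\le Cn^2\Delta^2 .$$
By (16), on the other hand,
$$\int_{-1}^1\mathbb E|J_{y+\Delta}-J_y|\,\mathrm dy\ge\frac{\eta\,n|\Delta|}8 .$$
The Cauchy–Schwarz inequality now implies
$$\int_{-1}^1\mathbb P(J_{y+\Delta}\ne J_y)\,\mathrm dy\ge c.\tag{17}$$

*Step 3: Arbitrary shifts.* Let $0<|\delta|\le1$ and $j:=\lceil\ell/|\delta|\rceil$. Then $\ell\le j|\delta|\le1$ and $1/j\ge\frac12\min\{1,|\delta|/\ell\}$. If $J_{y+j\delta}\ne J_y$, the layer changes in one of the $j$ intermediate steps. Hence (17) gives
$$c\le j\int_{-2}^2\mathbb P(J_{y+\delta}\ne J_y)\,\mathrm dy\le Cj\;\mathbb P(J_{Y+\delta}\ne J_Y).$$
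This is the claim, because $1/\ell\ge\min\{n,\varepsilon^{-1/2}\}\ge c\Lambda_1(\varepsilon)$.

Finally, let $|\delta|>1$ and $|y|\le1$. Monotonicity of $M$ and (16) give
$$\mathbb P(J_{y+\delta}\ne J_y)\ge|M(y+\delta)-M(y)|\ge\eta/16 .$$
Integrating over $y\in[-1,1]$ completes the proof. $\blacksquare$

## Appendix D. Proofs of Section 6

*Proof of Theorem 7.* Let $\tau:=\varepsilon/(4Rd)\le1/4$. Split the noise as $\Xi=\Xi_1+\Xi_2$, with independent Gaussian parts of covariances $(1-\tau)\sigma^2I_d$ and $\tau\sigma^2I_d$. Set $U:=f(X)+\Xi_1$. Let $\mu_u$ be the posterior of $X$ given $U=u$, and let $\varrho_y$ be the Lebesgue density of $U$ given $Y=y$. By Bayes' formula, $\nu_y=\int\mu_u\,\varrho_y(u)\,\mathrm du$ for every $y$.

Let $\omega$ be a Poisson process of points $(u,a,t)\in\mathbb R^d\times(0,\infty)^2$ with Lebesgue intensity. Among the points with $a\le\varrho_y(u)$, take the one with smallest $t$, and call its first component $U_y$. Then $U_y$ has density $\varrho_y$, so $G_y:=T_{\mu_{U_y}}(Z)$ defines a sampler.

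Consider the first point under the graph of $\max\{\varrho_y,\varrho_{y'}\}$. It lies under both graphs with probability $(1-V)/(1+V)$, where $V:=\mathrm{TV}(\varrho_y,\varrho_{y'})$. In that case $U_y=U_{y'}$, so $\mathbb P(G_y\ne G_{y'})\le2V$. Pinsker's inequality and (4), applied to the problem $Y=U+\Xi_2$, give
$$\mathbb P(G_{Y+\delta}\ne G_Y)\le\frac{|\delta|}{\sqrt\tau\,\sigma}=2\sqrt{\frac{Rd}\varepsilon}\,\frac{|\delta|}\sigma .$$

It remains to bound the cost. Given $U$, the variables $X$ and $Y$ are independent. Applying Theorem 1 iii) for each $y$ therefore gives
$$e(G)\le4R\,\mathbb E\,\mathrm{KL}(\mu_U,\nu_Y)=4R\,I(X;U\,|\,Y).$$
By the chain rule for the mutual information,
$$I(X;U\,|\,Y)=I(X;\Xi_2\,|\,Y)\le I((X,Y);\Xi_2)=I(\Xi;\Xi_2)=-\frac d2\log(1-\tau)\le d\tau .$$
Hence $e(G)\le\varepsilon$. $\blacksquare$

*Proof of Corollary 8.* For the upper bound, use the better of the samplers in Theorems 2 and 7.

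For the lower bound, let $\delta\ne0$ and multiply the forward operator of Theorem 5 by the unit vector $\delta/|\delta|$. The component of $Y$ orthogonal to $\delta$ is independent noise and is unchanged by the shift. It can be regarded as part of the seed, so Theorem 5 applies.

If $\varepsilon=0$, uniqueness of the Brenier map gives $G_y=T(y,Z)$ a.s. for Lebesgue-a.e. $y$. This yields (2). $\blacksquare$

## References

O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

M. Bansil and J. Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. *International Mathematics Research Notices*, 2022.

G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM Journal on Optimization*, 33, 2023.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

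J. Chemseddine, P. Hagemann, G. Steidl and C. Wald. Conditional Wasserstein distances with applications in Bayesian OT flow matching. *Journal of Machine Learning Research*, 26, 2025. arXiv:2403.18705.

L. Chizat, A. Delalande and T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202, 2024.

D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, 214, 2004.

A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS*, 2022.

A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal*, 172, 2023.

J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22, 2012.

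A. González-Sanz and S. Sheng. Linearization of Monge–Ampère equations and data science applications. Preprint, 2024.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49, 2002.

C. Letrouit and Q. Mérigot. Gluing methods for quantitative stability of optimal transport maps. arXiv:2411.04908, 2024.

Q. Mérigot. Sharp stability of Brenier maps via quantitative regularity of potentials. Preprint, 2026.

Q. Mérigot, A. Delalande and F. Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. *AISTATS*, 2020.

D. Nualart. *The Malliavin Calculus and Related Topics*. Second edition, Springer, 2006.

OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

Y. Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272, 2026.

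C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

X. Wang, X. Zhou and Z. Zhang. Curvature bounds for the cost of coherence in conditional optimal transport. arXiv:2610.09738, 2026.
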